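\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{ex}[thm]{Example}

\DeclareMathOperator{\Adj}{Adj}
\DeclareMathOperator{\Det}{Det}
\DeclareMathOperator{\tr}{tr}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tp}{^{\mathsf T}}

\title{On the Systematic Content of Block Matrix Formulae}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fraction free versions of block algorithms produce matrices whose entries share large factors. Tonks \cite{Ton19} called the factor present for a symbolic input the \emph{systematic content}, and studied it for Strassen's inversion. We determine it for any non-constant formula built from square blocks by sums, products and inverses. We assume that the formula is defined at some choice of scalar blocks, and that the blocks have size at least $d^2+2$, where $d$ is the dimension of its minimal realisation. Which determinants occur in the denominator of such a formula is known. We show that the exponent of each is the nil index of an explicit finite dimensional algebra. We also show that after cancellation the entries are distinct irreducible polynomials, so that the GCD of any two entries is the whole content. The exponent can be smaller than the least number of corresponding inverses per term with which the formula can be written. In characteristic zero the largest possible gap is exactly that of the Nagata--Higman theorem, and so is quadratic. In positive characteristic it is unbounded. Finally, computing the exponent from a realisation is at least as hard as identity testing for algebraic branching programs.
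\end{abstract}

\section{Background}

We fix an algebraically closed field $K$ of any characteristic. Greatest common divisors (GCDs) of polynomials do not change when the field is extended, so statements about content apply over its subfields too. By \emph{symbolic blocks} we mean matrices $X=(X_1,\dots,X_g)$ of size $N\times N$ whose $gN^2$ entries are distinct indeterminates. We write $K[X]$ and $K(X)$ for the polynomials and rational functions in those entries. The \emph{content} of a matrix over $K[X]$ is the GCD of its entries, taken up to a nonzero constant. As the blocks are symbolic, this is the systematic content of \cite[Definition 2]{Ton19}. Matrix units are written $E_{i,j}$.

\subsection{Block Formulae}

Strassen \cite{Str69} inverts a matrix $A$ with quadrants $A_{i,j}$ by way of $\Delta=A_{2,2}-A_{2,1}A_{1,1}^{-1}A_{1,2}$ and the identity
\begin{equation}\label{eq:strassen}
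A^{-1}=\begin{pmatrix}
A_{1,1}^{-1}+A_{1,1}^{-1}A_{1,2}\Delta^{-1}A_{2,1}A_{1,1}^{-1} & -A_{1,1}^{-1}A_{1,2}\Delta^{-1}\\
-\Delta^{-1}A_{2,1}A_{1,1}^{-1} & \Delta^{-1}
\end{pmatrix}.
\end{equation}
Tonks \cite{Ton19} makes this fraction free by carrying a scalar denominator with every matrix and replacing inverses with adjugates. The degrees then grow quickly unless contents are removed. The contents in \cite{Ton19} are found by computation on symbolic inputs, and it is reported there that a single GCD of two entries usually finds them.

Systematic content is defined in \cite{Ton19} for the result of any arithmetic and inversion operations on blocks, but it is only examined for this one algorithm. We ask what it is in general.

\begin{defn}
A \emph{block formula} $r$ is an expression built from noncommuting variables $x_1,\dots,x_g$ and constants in $K$ by sums, products and inverses. It is \emph{regular} if it is defined at some point $\xi\in K^g$. A \emph{fraction free form} of $r$ is a matrix over $K[X]$ equal to $\gamma\, r(X)$ for some nonzero $\gamma\in K(X)$.
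\end{defn}

The four blocks of (\ref{eq:strassen}) are regular, since they are defined at $A=I$. Products of fraction free forms, sums taken over a common denominator, and exact divisions by scalars again give fraction free forms. So do adjugates of nonsingular forms, because $\Adj(\gamma\,r(X))=\gamma^{N-1}\Det(r(X))\,r(X)^{-1}$. The scalar $\gamma$ is known from the computation. To find the content we therefore have to put $r(X)$ in lowest terms.

One might expect to do this by simplifying $r$ as a noncommutative expression and counting the inverses that remain. That fails for
\begin{equation}\label{eq:hidden}
x^{-1}y\,x^{-1}z\,x^{-1}-x^{-1}z\,x^{-1}y\,x^{-1}.
\end{equation}
We shall see that three copies of $x^{-1}$ in a term cannot be avoided here. Yet the denominator is only $\Det(X)^2$. Where $\Det(X)=0$ we have $\Adj(X)=vu\tp$ for some vectors $u,v$, so the leading parts of the two terms cancel, because the scalars $u\tp Yv$ and $u\tp Zv$ commute.

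\subsection{Realisations}\label{sec:real}

Translating the variables, we take $\xi=0$. A regular formula then expands as a noncommutative power series $r=\sum_w r_w w$ over words $w$. The series obtained in this way are the \emph{rational series}, and we identify a formula with its series. We use the following standard facts \cite[Chapters 1 and 2]{BR11}.

A series is rational if and only if it has a \emph{realisation}: matrices $T_1,\dots,T_g\in K^{d\times d}$ and vectors $b,c\in K^d$ with $r_w=c\tp T^w b$, where $T^w$ is the product spelt by $w$. Comparing Taylor expansions at $X=0$ gives
\[
r(X)=(c\tp\otimes I)\,L(X)^{-1}\,(b\otimes I),\qquad L(X)=I-\sum_j T_j\otimes X_j .
\]
Let $\cA\subseteq K^{d\times d}$ be the algebra with identity generated by the $T_j$. A realisation has minimal dimension exactly when
\begin{equation}\label{eq:minimal}
\cA b=K^d\qquad\text{and}\qquad c\tp\cA=K^{1\times d}.
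\end{equation}
The minimal realisation is unique up to similarity, and is a subquotient of any other. For a formula with $\ell$ occurrences of variables, the usual automaton construction gives $d\le\ell+1$. From now on $(T,b,c)$ is the minimal realisation of $r$.

Let $J$ be the radical of $\cA$. By Wedderburn's principal theorem (see \cite{Pie82}),
\[
\cA=\cA_0\oplus J,\qquad \cA_0\cong\prod_S K^{d_S\times d_S},
\]
where $S$ runs over the composition factors of the module $K^d$, up to isomorphism. Write $\rho_S$ for the representation on $S$. We call $S$ \emph{trivial} if $\rho_S(T_j)=0$ for all $j$, and let $\cS$ be the set of nontrivial $S$.

\begin{defn}\label{def:data}
For $S\in\cS$, let $\eps_S\in\cA_0$ be the matrix unit $E_{1,1}$ of the factor indexed by $S$, and put
\[
D_S=\Det\Bigl(I-\sum_j\rho_S(T_j)\otimes X_j\Bigr),\qquad J_S=\eps_SJ\eps_S .
\]
Let $e_S$ be the \emph{nil index} of $J_S$, the least $e\ge1$ such that $y^e=0$ for all $y\in J_S$. Let $\lambda_S$ be its \emph{nilpotency index}, the least $\lambda\ge1$ such that every product of $\lambda$ elements of $J_S$ is zero. Finally, put
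\[
Q=\prod_{S\in\cS}D_S^{\,e_S}.
\]
\end{defn}

Any idempotent of $\cA$ that has rank one on $S$ and kills the other simple modules is conjugate to $\eps_S$, so $e_S$ and $\lambda_S$ do not depend on the choices made. They do not depend on $N$ either. If $m_S\ge1$ is the multiplicity of $S$ in $K^d$, then $\Det L(X)=\prod_{S\in\cS}D_S^{m_S}$. Also $e_S\le\lambda_S\le m_S\le d$, since $J_S$ acts faithfully on the $m_S$-dimensional space $\eps_SK^d$.

The span $\cA_+$ of the $T^w$ with $w$ nonempty is an ideal of $\cA$. Either it is all of $\cA$, or $\cA/\cA_+$ is the trivial module, which $\eps_S$ kills. In both cases $\eps_S\in\cA_+$ for $S\in\cS$.

\subsection{Summary of Results}

Let $r$ be regular and non-constant, and let $N\ge d^2+2$. Theorems \ref{thm:denominator} and \ref{thm:entries} show that every entry of $r(X)$ has denominator exactly $Q$, and that the $N^2$ numerators are irreducible and pairwise coprime. Hence
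\[
\text{the content of a fraction free form }\gamma\,r(X)\text{ is }\ \gamma\Big/\prod_{S\in\cS}D_S^{\,e_S},
\]
and it is the GCD of any two entries. Theorem \ref{thm:depth} shows that simplifying and counting inverses yields $\lambda_S$ in place of $e_S$, and Theorem \ref{thm:gap} determines how far apart the two can be. Section \ref{sec:limits} covers formulae that are not regular, and the cost of finding $e_S$.

In characteristic zero, it was already known that the $D_S$ are irreducible for large $N$ and account for all the poles of $r$ \cite{KVV09,Vol17,HKV18}. Those results depend only on $\cA/J$. To our knowledge the orders of the poles, which depend on $J$, and the irreducibility of the numerators are new. Section \ref{sec:other} gives a fuller comparison.

\section{Analysis of Block Formulae}

Unless we say otherwise, $r$ is a non-constant rational series and $N\ge d^2+2$.

\subsection{The Factors of the Denominator}

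We need two tools. The first says that any element of $\cA_+$ can be simulated along a line in the space of blocks. It is a compact form of Higman's linearisation and of the algebraization trick of Klep and Vol\v{c}i\v{c} \cite[Lemma 3.1]{KV17}.

Order words by length and then lexicographically. Let $\cW$ be the set of words $w$ for which $T^w$ is not a linear combination of the $T^{w'}$ with $w'$ earlier. These $T^w$ form a basis of $\cA$, so $|\cW|\le d^2\le N$. The set $\cW$ contains the empty word $\emptyset$ and is closed under taking prefixes. We label the first $|\cW|$ rows and columns of a block by $\cW$.

\begin{lem}\label{lem:line}
For every $a\in\cA_+$ there are blocks $X(t)$, with entries of degree at most one in $t$, such that:
\begin{enumerate}
\item $D_S(X(t))=\Det(I-t\rho_S(a))$ for all $S\in\cS$;
\item the $(\emptyset,w)$ entry of $r(X(t))$ is $c\tp(1-ta)^{-1}T^wb$ for all $w\in\cW$.
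\end{enumerate}
\end{lem}

\begin{proof}
Write $a=\sum_{w\in\cW}\sum_j\alpha_{w,j}T^wT_j$, and set
\[
X_j(t)=\sum_{w:\ wx_j\in\cW}E_{w,wx_j}+t\sum_{w\in\cW}\alpha_{w,j}E_{w,\emptyset}.
\]
The unlabelled rows and columns are zero and may be ignored. Regard $L(X(t))$ as a $\cW\times\cW$ matrix over $\cA[t]$. It equals $I-H-t\,hf$, where $H$ has $T_j$ in position $(w,wx_j)$, the column $h$ has entries $\sum_j\alpha_{w,j}T_j$, and $f$ is the unit row at $\emptyset$.

The row $z=(T^w)_{w\in\cW}$ satisfies $z(I-H)=f$ and $zh=a$. Hence $zL(X(t))=(1-ta)f$. So row $\emptyset$ of $L(X(t))^{-1}$ is $(1-ta)^{-1}z$, which is the second claim.

For the first, apply $\rho_S$ to every entry. The matrix $I-H$ is block unitriangular. By the identity $\Det(I-UV)=\Det(I-VU)$, the determinant of $I-H-t\,hf$ is that of $1-tf(I-H)^{-1}h=1-ta$.
\end{proof}

The second tool is a dimension count. Identify $K^d\otimes K^N$ with $K^{d\times N}$, so that $L(X)$ acts by $V\mapsto V-\sum_jT_jVX_j\tp$. In this count $X$ denotes a point of $K^{gN^2}$. Put $E=\sum_jT_jK^d$. For a subspace $U\subseteq K^d$, the space $U\otimes K^N$ consists of the matrices with all columns in $U$.

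\begin{lem}\label{lem:count}
Fix $W\in K^{d\times N}$, and consider the pairs $(X,V)$ with $L(X)V=W$.
\begin{enumerate}
\item The pairs for which the column space of $V$ is not invariant under the $T_j$ form a set of dimension at most $gN^2-2$.
\item The pairs for which $V$ has rank $d$ form a locally trivial bundle of affine spaces over
\[
B=\{V\in W+E\otimes K^N:\ V\text{ has rank }d\},
\]
which is an open subset of an affine space.
\end{enumerate}
The same holds with any $S\in\cS$ in place of the module $K^d$.
\end{lem}

\begin{proof}
Let $V$ have column space $U$, and put $U^+=\sum_jT_jU$. As $X_j$ varies, $VX_j\tp$ runs over $U\otimes K^N$. So the linear map $X\mapsto\sum_jT_jVX_j\tp$ has image $U^+\otimes K^N$. The equation $L(X)V=W$ is therefore solvable for $X$ exactly when $V-W\in U^+\otimes K^N$, and its solutions then form an affine space of dimension $gN^2-N\dim U^+$.

Fix a subspace $U$ that is not invariant, so that $\dim(U\cap U^+)\le\dim U^+-1$. Any two admissible $V$ with column space $U$ differ by an element of $(U\cap U^+)\otimes K^N$. The pairs belonging to this $U$ thus have dimension at most
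\[
N(\dim U^+-1)+gN^2-N\dim U^+=gN^2-N.
\]
The subspaces $U$ vary in Grassmannians of dimension at most $d^2/4\le N-2$. This proves the first claim.

If $V$ has rank $d$ then $U^+=E$. For $V\in B$ we are solving a linear system in $X$ whose matrix maps onto the fixed space $E\otimes K^N$. On the open set where a given maximal minor of that matrix is nonzero, we can solve for $N\dim E$ of the coordinates in terms of the others. This gives the local trivialisations. The argument used only $N\ge d^2+2$, so it applies to $S$, where $d_S\le d$.
\end{proof}

The next lemma is due to Helton, Klep and Vol\v{c}i\v{c} \cite[Theorem 3.4 and Remark 3.9]{HKV18} for characteristic zero and sufficiently large $N$. We give a proof because we need it in every characteristic and at our value of $N$.

\begin{lem}\label{lem:irred}
The polynomials $D_S$, $S\in\cS$, are irreducible and pairwise coprime.
\end{lem}

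\begin{proof}
Lemma \ref{lem:line} with $a=\eps_S$ gives a line on which $D_S=1-t$ and $D_{S'}=1$ for $S'\ne S$. So $D_S$ is not constant, is not a proper power, and is not a constant multiple of any other $D_{S'}$. It remains to show that its zero set is irreducible.

Apply Lemma \ref{lem:count} to $S$ with $W=0$. The zero set is the projection of the pairs $(X,V)$ with $V\neq0$. As $S$ is simple, such a $V$ either has rank $d_S$ or has a column space that is not invariant. The zero set is therefore the union of the image of an irreducible variety and a set of dimension at most $gN^2-2$. All of its components have dimension $gN^2-1$, so there is only one.
\end{proof}

\subsection{The Exponents}

\begin{thm}\label{thm:denominator}
For every $N\ge1$, the matrix $P=Q\,r(X)$ has entries in $K[X]$. For $N\ge d^2+2$, the polynomial $Q$ is the least common denominator of the entries of $r(X)$.
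\end{thm}

\begin{proof}
Take $N\ge d^2+2$ first. We prove the stronger statement that $QL(X)^{-1}$ is a polynomial matrix. Fix $S\in\cS$, and write $\pi=D_S$, $\eps=\eps_S$ and $e=e_S$. Let $\cO$ be the localisation of $K[X]$ at the prime $\pi$, a discrete valuation ring. The only primes dividing $\Det L(X)$ are the $D_S$, so it suffices to show that $\pi^eL(X)^{-1}$ has entries in $\cO$.

The matrix $L(X)$ lies in the ring $\cB=\cA\otimes\cO^{N\times N}=\cB_0\oplus\cB_J$. Here $\cB_J=J\otimes\cO^{N\times N}$ is a nilpotent ideal, and $\cB_0$ is the product over all simple $S'$ of the rings of $d_{S'}N\times d_{S'}N$ matrices over $\cO$. By Lemma \ref{lem:irred}, the component of $L(X)$ in the factor $S'$ is invertible for $S'\neq S$. The component in the factor $S$ has determinant $\pi$, so its Smith form is $\operatorname{diag}(\pi,1,\dots,1)$. Put $\eta=\eps\otimes E_{1,1}$. There are then units $u,v$ of $\cB_0$ such that
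\[
uL(X)v=(1-\eta)+\pi\eta+z,\qquad z\in\cB_J .
\]
Split this element into quadrants using the idempotents $1-\eta$ and $\eta$:
\[
uL(X)v=\begin{pmatrix}G&z_{1,2}\\ z_{2,1}&\pi\eta+z_{2,2}\end{pmatrix},\qquad G=(1-\eta)+z_{1,1}.
\]
As $z_{1,1}$ is nilpotent, $G$ is invertible in $(1-\eta)\cB(1-\eta)$. The Schur complement of $G$ is $\pi\eta+y$, where
\[
y=z_{2,2}-z_{2,1}G^{-1}z_{1,2}\ \in\ \eta\cB_J\eta\cong J_S\otimes\cO .
\]
Let $y_1,\dots,y_h$ be a basis of $J_S$. The expression $(\sum_it_iy_i)^e$ vanishes for all $t_i$ in the infinite field $K$, and hence as a polynomial in commuting $t_i$. Since $\cO$ is commutative, $y^e=0$. Therefore
\[
(\pi\eta+y)^{-1}=\sum_{i=0}^{e-1}(-y)^i\pi^{-i-1}\in\pi^{-e}\cB ,
\]
where $y^0=\eta$. Each term of (\ref{eq:strassen}) contains the inverse of the Schur complement at most once. So $L(X)^{-1}\in\pi^{-e}\cB$, as required.

For smaller $N$, pad the blocks with zeros. This leaves every $D_S$ unchanged, and $r(X)$ is a submatrix of $r(X\oplus0)$. So $Q\,r(X)$ is polynomial for these $N$ too.

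Return to $N\ge d^2+2$, and suppose that $(Q/\pi)\,r(X)$ were polynomial. Choose $y\in J_S$ with $y^{e-1}\ne0$, where now $y^0=\eps$. The units of $\cA$ span $\cA$, so by (\ref{eq:minimal}) there is a unit $u$ of $\cA$ with $c\tp uy^{e-1}\ne0$. Again by (\ref{eq:minimal}), the vectors $u^{-1}T^wb$ with $w\in\cW$ span $K^d$. Hence for some $w\in\cW$,
\begin{equation}\label{eq:leading}
c\tp uy^{e-1}u^{-1}T^wb\ne0 .
\end{equation}
Apply Lemma \ref{lem:line} to $a=u(\eps+y)u^{-1}$, which lies in $\cA_+$ because $\eps$ does. On the resulting line $\pi=1-t$ and every other $D_{S'}$ is $1$, so $Q/\pi=(1-t)^{e-1}$. On the other hand,
\[
(1-ta)^{-1}=u\Bigl(1-\eps+\sum_{i=0}^{e-1}\frac{t^iy^i}{(1-t)^{i+1}}\Bigr)u^{-1}.
\]
By (\ref{eq:leading}), the $(\emptyset,w)$ entry of $r(X(t))$ has a pole of order $e$ at $t=1$. This is a contradiction.
\end{proof}

\subsection{The Cancelled Entries}

\begin{thm}\label{thm:entries}
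Let $r$ be non-constant and $N\ge d^2+2$. The entries of $P=Q\,r(X)$ are irreducible and pairwise coprime, and each is coprime to $Q$.
\end{thm}

\begin{proof}
For an invertible constant matrix $\sigma$ we have $D_S(\sigma X\sigma^{-1})=D_S(X)$, and so
\begin{equation}\label{eq:equivariant}
P(\sigma X\sigma^{-1})=\sigma P(X)\sigma^{-1}.
\end{equation}

\emph{No entry is divisible by $\pi=D_S$.} Suppose that $\pi$ divides $P_{i,k}$. The constant matrices $M$ for which $\pi$ divides $\tr(MP)$ form a subspace. It contains $E_{k,i}$, and by (\ref{eq:equivariant}) it is stable under conjugation. The conjugates of $E_{k,i}$ span the matrices of trace zero if $i\ne k$, and all matrices if $i=k$. In either case $P$ is a scalar matrix modulo $\pi$. It is nonzero modulo $\pi$ by Theorem \ref{thm:denominator}, so it has rank $N$ over the residue field at $\pi$.

However, $QL(X)^{-1}$ is a polynomial matrix whose product with $L(X)$ is zero modulo $\pi$. The corank of $L(X)$ modulo $\pi$ is at most the exponent $m_S$ of $\pi$ in $\Det L(X)$. So $QL(X)^{-1}$, and with it $P$, has rank at most $m_S\le d<N$ modulo $\pi$. This is a contradiction.

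\emph{Each entry is irreducible or a nonzero constant.} Fix $i$ and $k$. Let $W$ have $b$ as column $k$ and zeros elsewhere. On the open set $\Omega$ where $\Det L(X)\ne0$, put $V(X)=L(X)^{-1}W$. Then $r(X)_{i,k}=\phi(V(X))$, where $\phi(V)$ is $c\tp$ times column $i$ of $V$.

If $L(X)V=W$ and the column space $U$ of $V$ is invariant, then $b\in U$, and $U=K^d$ by (\ref{eq:minimal}). Let $\Omega^\circ\subseteq\Omega$ be the open set where $V(X)$ has rank $d$. By the first part of Lemma \ref{lem:count}, $\Omega\setminus\Omega^\circ$ has codimension at least two. By the second part, $X\mapsto(X,V(X))$ identifies $\Omega^\circ$ with a nonempty open subset of a bundle of affine spaces over $B$.

As $r$ is not constant, $c\tp E\ne0$. So $\phi$ is a non-constant affine function on $W+E\otimes K^N$, and its zero scheme in $B$ is an open subset of a hyperplane. This is reduced and irreducible, or else empty. The same is true of its preimage in the bundle, and hence of the zero scheme of $P_{i,k}$ in $\Omega^\circ$. In particular $P_{i,k}\neq0$.

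By the first step, no irreducible factor of $P_{i,k}$ is a $D_S$. The zero set of each such factor therefore meets $\Omega$, and having codimension one it meets $\Omega^\circ$. So $P_{i,k}$ has at most one irreducible factor, counted with multiplicity.

\emph{No entry is constant, and no two are proportional.} Conjugation by $\operatorname{diag}(t_1,\dots,t_N)$ multiplies $P_{i,k}$ by $t_i/t_k$. So an entry off the diagonal is neither constant nor proportional to any other entry. Now let $i$, $k$, $l$ be distinct, which is possible as $N\ge3$. Conjugation by $I+E_{i,l}$ replaces $P_{i,i}$ with $P_{i,i}+P_{l,i}$ and leaves $P_{k,k}$ unchanged. If $P_{i,i}$ were constant or proportional to $P_{k,k}$, we would get $P_{l,i}=0$, which we have excluded.
\end{proof}

We can now answer the question of Section 1, both for symbolic blocks and for the polynomial matrices that motivate \cite{Ton19}.

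\begin{cor}\label{cor:content}
Let $r$ be regular and non-constant, let $N\ge d^2+2$, and let $C=\gamma\,r(X)$ be a fraction free form of $r$.
\begin{enumerate}
\item The content of $C$ is $\gamma/Q$, and this is the GCD of any two entries of $C$.
\item Replace every symbol in $X$ by a polynomial of degree at most $\delta$ in $m$ variables. For all coefficients outside a proper Zariski closed set, the GCD of any two entries of the resulting matrix is the specialisation of $\gamma/Q$.
\end{enumerate}
\end{cor}

\begin{proof}
We have $C=(\gamma/Q)P$, so the first claim follows from Theorem \ref{thm:entries}.

For the second, two entries of $P$ vanish together on a set $Z\subset K^{gN^2}$ of codimension at least two. Let $\mathcal F$ be the vector space of polynomial maps $f:K^m\to K^{gN^2}$ of degree at most $\delta$. Evaluation at any point of $K^m$ is a surjective linear map on $\mathcal F$. So the pairs $(f,p)$ with $f(p)\in Z$ have dimension at most $\dim\mathcal F+m-2$. For $f$ outside a proper closed set, $f^{-1}(Z)$ therefore contains no hypersurface, and the two specialised entries of $P$ are coprime. There are finitely many pairs of entries, and we may also require that $\gamma/Q$ does not specialise to zero.
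\end{proof}

\begin{ex}\label{ex:strassen}
Expanded about $A=I$, each block of (\ref{eq:strassen}) has a minimal realisation with $d=2$ and $\cA=K^{2\times2}$. So $J=0$ and $Q=\Det(A)$, and the apparent poles along $\Det(A_{1,1})$ all cancel. The adjugate of the fraction free Schur complement $\Det(A_{1,1})\Delta$ is $\Det(A_{1,1})^{N-2}\Det(A)\Delta^{-1}$. For $N\ge6$, Corollary \ref{cor:content} gives its content as $\Det(A_{1,1})^{N-2}$, in agreement with \cite{Ton19}.
\end{ex}

\subsection{Hidden Cancellations}

We next compare $e_S$ with the exponent one would get by simplifying and counting inverses. For a simple module $S$, let $L_S=I-\sum_j\rho_S(T_j)x_j$. The entries of $L_S^{-1}$ are rational series. When $D_S=\Det(X_1)$, for example, the only entry is $x_1^{-1}$ up to a constant.

\begin{defn}
Let $S\in\cS$. A rational series is \emph{$S$-free} if $S$ is not a composition factor of its minimal realisation. The \emph{depth} of $r$ at $S$ is the least $k$ for which $r$ is a finite sum of products of the following kind: at most $k$ factors are entries of $L_S^{-1}$, and all other factors are $S$-free.
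\end{defn}

An expression of this kind shows at a glance that $D_S^k$ suffices in the denominator. The depth is the best bound of that sort.

\begin{thm}\label{thm:depth}
The depth of $r$ at $S$ is $\lambda_S$.
\end{thm}

\begin{proof}
Use $\cA=\cA_0\oplus J$ to write $I-\sum_jT_jx_j=L_0-Z$, where $L_0$ has coefficients in $\cA_0$ and $Z$ has coefficients in $J$. Then
\[
(L_0-Z)^{-1}=\sum_{i=0}^{d-1}(L_0^{-1}Z)^iL_0^{-1}.
\]
Here $L_0^{-1}$ is the sum of the $L_{S'}^{-1}$, each placed in its own factor of $\cA_0$. The entries of $Z$, and of $L_{S'}^{-1}$ for $S'\ne S$, are $S$-free. Expand the sum, and let $f$ be the identity of the factor $S$ of $\cA_0$. Between any two occurrences of $L_S^{-1}$ there is an occurrence of $Z$. So a term with $k$ occurrences has its coefficients in $\cA(fJf)^{k-1}\cA$. The matrix units of the factor $S$ identify $fJf$ with the $d_S\times d_S$ matrices over $J_S$, so the term vanishes if $k>\lambda_S$. The depth is thus at most $\lambda_S$.

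Conversely, suppose that the depth is $k$. The product of two series with realisations $(L_1,b_1,c_1)$ and $(L_2,b_2,c_2)$ is realised by the pencil
\[
\begin{pmatrix}I&b_1c_2\tp\\0&I\end{pmatrix}\begin{pmatrix}L_1&-b_1c_2\tp\\0&L_2\end{pmatrix}.
\]
This has constant term $I$ and is block triangular with diagonal blocks $L_1$ and $L_2$, so multiplicities of composition factors add. Each product in our expression for $r$ is therefore realised on a module $M_i$ in which $S$ has multiplicity at most $k$. Then $r$ is realised on $\bigoplus_iM_i$.

Let $\cA'$ be the algebra of this realisation, $J'$ its radical, and $\eps'$ an idempotent for $S$ as in Definition \ref{def:data}. The nilpotent algebra $\eps'J'\eps'$ acts on each space $\eps'M_i$, which has dimension at most $k$. Hence $(\eps'J'\eps')^k=0$. The minimal realisation is a subquotient, so $\cA'$ maps onto $\cA$. This map takes $J'$ onto $J$ and $\eps'$ to a conjugate of $\eps_S$. So $J_S^k=0$, and $\lambda_S\le k$.
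\end{proof}

In characteristic zero, the Dubnov--Ivanov--Nagata--Higman theorem states that there is a number $\nu(e)$ such that every associative algebra satisfying $y^e=0$ also satisfies $y_1y_2\cdots y_{\nu(e)}=0$ (see \cite{DF04}). Take $\nu(e)$ least possible. Kuzmin \cite{Kuz75} and Razmyslov \cite{Raz74} proved respectively the two bounds
\[
e(e+1)/2\ \le\ \nu(e)\ \le\ e^2 ,
\]
and Goel \cite{Goe26} has recently lowered the second to $e^2-2$ for $e\ge3$.

\begin{thm}\label{thm:gap}
The pairs $(e_S,\lambda_S)$ that occur for regular formulae are exactly the pairs (nil index, nilpotency index) of finite dimensional nilpotent $K$-algebras. In characteristic zero, the largest depth compatible with exponent $e$ is exactly $\nu(e)$. In particular $\sqrt{\lambda_S}\le e_S\le\lambda_S$ in that case, and for every $e$ some formula has exponent $e$ and depth at least $e(e+1)/2$.
\end{thm}

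\begin{proof}
Each $J_S$ is a finite dimensional nilpotent algebra. Conversely, let $\cN$ be such an algebra, with indices $e$ and $\lambda$ and with basis $n_1,\dots,n_h$. The case $\cN=0$ is given by $(1-x_0)^{-1}$, so assume $\cN\ne0$. Let $\cA'=K\oplus\cN$ act on itself by left multiplication. Take $T_0=1$, $T_j=n_j$ for $j\ge1$, and $b=1$. Choose $y\in\cN$ with $y^{e-1}\ne0$, a nonzero product $z$ of $\lambda-1$ elements of $\cN$, and a linear functional $c$ that is nonzero on both $y^{e-1}$ and $z$.

This realises a rational series. The algebra of its minimal realisation is the quotient of $\cA'$ by an ideal contained in $\ker c$. It has a single simple module $S$, with $\eps_S=1$ and $D_S=\Det(I-X_0)$, and $J_S$ is the image of $\cN$. Both $y^{e-1}$ and $z$ survive in the quotient, so $(e_S,\lambda_S)=(e,\lambda)$.

In characteristic zero we have $\lambda_S\le\nu(e_S)$ by definition of $\nu$. For $e\ge2$, some algebra satisfying $y^e=0$ has a nonzero product of $\nu(e)-1$ elements. The subalgebra they generate is nilpotent, and so finite dimensional. Its direct product with $tK[t]/(t^e)$ has indices exactly $e$ and $\nu(e)$.
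\end{proof}

\begin{ex}\label{ex:standard}
Consider the alternating sum
\[
r_k=\sum_{\sigma\in\mathrm{Sym}(k)}\operatorname{sgn}(\sigma)\,x^{-1}y_{\sigma(1)}x^{-1}y_{\sigma(2)}\cdots x^{-1}y_{\sigma(k)}x^{-1},
\]
so that $r_2$ is (\ref{eq:hidden}). With $x=1-x_0$, it is realised as in the last proof on the exterior algebra with generators $n_1,\dots,n_k$. Here $y_j$ has coefficient $n_j$, and $c$ extracts the coefficient of $n_1\cdots n_k$. The pairing $(u,v)\mapsto c(uv)$ is nondegenerate, so this realisation is minimal and $d=2^k$. The depth is $k+1$.

An element of the radical is $u+v$ with $u$ even and $v$ odd. Since $u$ is central and $v^2=0$,
\[
(u+v)^m=u^m+m\,u^{m-1}v .
\]
This vanishes by degree if $m>\lceil k/2\rceil$. In characteristic $p$ it also vanishes for $m=p$, because $u$ is a sum of commuting terms of square zero. For $m\le\lceil k/2\rceil$, the choice $u=n_1n_2+\dots+n_{2m-3}n_{2m-2}$ and $v=n_{2m-1}$ gives $m!\,n_1\cdots n_{2m-1}$. So for $N\ge4^k+2$, the denominator of $r_k$ is $\Det(X)^e$ with
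\[
e=\begin{cases}\lceil k/2\rceil+1&\text{in characteristic }0,\\ \min\bigl(p,\lceil k/2\rceil+1\bigr)&\text{in characteristic }p.\end{cases}
\]
In characteristic $p$ the exponent therefore stays bounded while the depth grows.
\end{ex}

\subsection{Limitations of Predicting Cancellations}\label{sec:limits}

\begin{remark}
Some lower bound on $N$ is needed in Corollary \ref{cor:content}. For $N=2$, the formula $(xy-yx)^2$ has $Q=1$ but evaluates to $-\Det(XY-YX)I$. For small $N$, Theorem \ref{thm:denominator} still guarantees that $Q\,r(X)$ is a polynomial matrix, although more may cancel. We do not claim that $d^2+2$ is the best bound.
\end{remark}

\begin{remark}
A formula such as $(xy-yx)^{-1}$ is not regular, but its content can still be found at suitable sizes. Suppose a formula is defined at some tuple of $s\times s$ matrices, and let $s$ divide $N$. Cut each $X_j$ into $s^2$ blocks of size $N/s$, and expand about the scalar point given by the entries of that tuple. A matrix of rational series with invertible constant term has an inverse with rational entries. So each of the $s^2$ blocks of $r(X)$ is a rational series in the new blocks.

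Once $N/s$ is large enough for all of these series, Theorems \ref{thm:denominator} and \ref{thm:entries} apply to each non-constant one. The content of a nonzero form $\gamma\,r(X)$ is then $\gamma$ divided by the least common multiple of their denominators. In particular, if a formula is defined for blocks of one size that is a power of two, as in \cite{Ton19}, then all sufficiently large powers of two are covered.
\end{remark}

The data of Definition \ref{def:data} involve only $d\times d$ matrices, whatever the value of $N$. The radical and the simple modules can be found by known methods, for instance in randomised polynomial time over a finite field \cite{Ron90}. Given $J_S$, finding $\lambda_S$ is linear algebra. Finding $e_S$ is a different kind of problem.

An \emph{algebraic branching program} is a product $F=M_1M_2\cdots M_k$ of matrices of linear forms in variables $y_1,\dots,y_h$, where $M_1$ is a row and $M_k$ is a column. \emph{Identity testing} asks whether $F$ is zero as a polynomial in commuting variables.

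\begin{thm}\label{thm:pit}
\leavevmode
\begin{enumerate}
\item Given a basis of $J_S$, computing $e_S$ reduces to identity testing for algebraic branching programs. A combination of the basis with coefficients drawn uniformly and independently from a set of size $q$ is nilpotent of index exactly $e_S$ with probability at least $1-d/q$.
\item Given a program $F$ of length $k$, one can write down in polynomial time a realisation of a series $r_F$ in $x,y_1,\dots,y_h$, expanded about $x=1$, $y_j=0$, with the following property. For every $N$, the exponent of $\Det(X)$ in its least common denominator is $k+1$ if and only if $F$ is nonzero in commuting variables.
\end{enumerate}
\end{thm}

\begin{proof}
Let $n_1,n_2,\dots$ be the basis. We have $e_S>m$ if and only if some entry of $(\sum_it_in_i)^m$ is a nonzero polynomial in the $t_i$. Each entry is a branching program of length $m$ and width $d$, and we need only test $m<d$. The probability bound is the Schwartz--Zippel lemma for $m=e_S-1$.

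For the second claim put $r_F=x^{-1}M_1x^{-1}M_2\cdots M_kx^{-1}$, with $x^{-1}$ multiplying entrywise. It is the upper right entry of $(xI-Z)^{-1}$, where $Z$ has the blocks $M_1,\dots,M_k$ just above the diagonal. With $x=1-x_0$ this is a realisation.

The matrix $\Det(X)^{k+1}r_F$ is polynomial, and is obtained by writing $\Adj(X)$ for each $x^{-1}$. At a point where $X$ has rank $N-1$, we have $\Adj(X)=vu\tp$ with $u,v\ne0$, and this matrix takes the value
\[
F(u\tp Y_1v,\dots,u\tp Y_hv)\;vu\tp .
\]
The scalars $u\tp Y_jv$ can be chosen freely, and such points are dense in the zero set of the irreducible polynomial $\Det(X)$. So $\Det(X)$ divides the matrix if and only if $F$ vanishes in commuting variables.
\end{proof}

No deterministic polynomial time algorithm for this identity testing problem is known to us; see \cite{KI04} for its connection with circuit lower bounds. In characteristic zero, Theorem \ref{thm:gap} gives a partial substitute, since $\lambda_S$ confines $e_S$ to the interval from $\sqrt{\lambda_S}$ to $\lambda_S$.

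\section{Other Methods}\label{sec:other}

For elimination and inversion themselves, the cancellations follow from Sylvester's identity. This is the basis of Bareiss's algorithm \cite{Bar68} and of the recursive adjugate algorithm of Akritas and Malaschonok \cite{AM06}. Let $A_k$ be the leading $k\times k$ submatrix of a symbolic matrix $A$. After cancellation, every matrix in the recursion of \cite{Ton19} is an $s\times s$ matrix of minors bordering some $A_k$. For $s\ge2$, its adjugate is $\Det(A_k)^{s-2}$ times the trailing $s\times s$ block of $\Adj(A_{k+s})$. This covers the mixed adjugates left open in \cite{Ton19}, but it is classical and we claim no novelty for it. Middeke, Jeffrey and Koutschan \cite{MJK21} study further common factors, both systematic and statistical, in fraction free matrix decompositions. Villard \cite{Vil26} has shown that the determinant can be computed without any divisions at the cost of matrix multiplication. All of these concern particular computations, and none gives the content of an arbitrary formula.

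The closest work is in the theory of noncommutative rational functions. Kaliuzhnyi-Verbovetskyi and Vinnikov \cite{KVV09} and Vol\v{c}i\v{c} \cite{Vol17} show that the domain of $r$ is the set where its minimal pencil is invertible. Klep and Vol\v{c}i\v{c} \cite{KV17} show that this set determines, and is determined by, the semisimple quotient of the algebra of the pencil. They also express $r$ as a polynomial in the variables and in functions with simple realisations \cite[Theorem 4.6]{KV17}. Our Theorem \ref{thm:depth} can be read as finding the least degree of such an expression in the functions attached to $S$. Helton, Klep and Vol\v{c}i\v{c} \cite{HKV18} prove the irreducibility of the $D_S$ and relate it to factorisation in the free algebra; see also \cite{Ram26}.

Together these results give the prime factors of the denominator. The exponent they supply is the multiplicity $m_S$ in $\Det L(X)$, which is only an upper bound. In Example \ref{ex:standard} it is $2^k$, while the depth is $k+1$ and the true exponent is at most $\lceil k/2\rceil+1$. The polynomial $Q$ is analogous to Jacobson's generic norm \cite{Jac63}, which comes from the minimal polynomial of a generic element of an algebra and not from its characteristic polynomial.

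\section{Conclusions and Further Questions}

For a non-constant regular formula and blocks of size at least $d^2+2$, the systematic content can be read from the minimal realisation, with no computation on the blocks. It can equally be found by one GCD of any two entries, as Tonks observed for Strassen's inversion. The blocks of Strassen's inverse have $J=0$, and all of their cancellation is explained by noncommutative identities. For other formulae there is further cancellation, which is measured by the difference between the nil index and the nilpotency index of $J_S$.

The following questions remain open:
\begin{itemize}
\item Whether a block size linear in $d$ is enough for Theorems \ref{thm:denominator} and \ref{thm:entries}.
\item What the content is for a formula that is not regular, at sizes not reached by subdividing the blocks.
\item What replaces $J_S$ when the blocks are symmetric or skew-symmetric, or when a formula may use transposes.
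\item Whether the quadratic gap of Theorem \ref{thm:gap} is attained by formulae of length polynomial in the exponent. Our proof gives no such bound on their length.
\end{itemize}

\end{document}
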